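# Coded perturbation algorithms for simulation optimization of hidden Markov networks with observed local costs

Claude

*Autonomous unpublished manuscript*

We ask how many parallel simulations are needed to optimize the long run average cost of a hidden Markov model with $N$ parameters. The simulator is a black box that accepts common random numbers and reports a vector of bounded local costs. We assume, uniformly in $N$, that two small perturbations rarely affect the same output at the same instant and that ordinary finite differences have their usual accuracy. For smooth strongly convex costs and small $\epsilon$, the minimax run length with which $K$ simulations reach excess cost $\epsilon N$ lies between constant multiples of $(1+N2^{-K})\epsilon^{-3/2}$ and $(K+N2^{-K})\epsilon^{-3/2}$. If also $\epsilon\ge 1/N$, the least total simulation effort over all adaptive algorithms is of order $\epsilon^{-3/2}\log N$. Two-simulation and $(N+1)$-simulation schemes both need order $N\epsilon^{-3/2}$. The gradient and the interaction graph may be dense, and the graph is unknown. All assumptions except convexity are verified for finite-state networks with local events and a contraction property. These include open finite-buffer queueing networks with losses and summable routing, at any load.

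## 1. Introduction

There are two classical ways to estimate the gradient of a simulated cost from outputs alone. Finite differences perturb one parameter at a time and take $N+1$ simulations. Simultaneous Perturbation Stochastic Approximation (SPSA), due to Spall (1992), perturbs all parameters together and takes two. For long run average costs, Bhatnagar and Borkar (1997, 1998) developed algorithms of the first kind. Bhatnagar *et al.* (2001) proposed algorithms of the second kind for hidden Markov models, with large queueing networks in mind. Behind this work lies the question of whether a large system can be optimized, as a black box, with a number of simulation steps that grows much more slowly than $N$.

General complexity results have not been encouraging. Common random numbers improve the dependence on the accuracy (Glasserman and Yao, 1992; L'Ecuyer and Yin, 1998; Kleinman *et al.*, 1999), and Cao *et al.* (2026) determine optimal accuracy exponents for coupled pairs. Their bounds are polynomial in the dimension, as are those of Prokhorov *et al.* (2026) for Markovian noise. For scalar convex losses, Duchi *et al.* (2015) show that evaluating each sample at $K$ points saves a factor of at most about $K$ in the worst case. The multi-path coupling of Anderson and Ma (2026) uses $N+1$ paths for $N$ derivatives.

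Known ways around the dimension need more structure or more access. Compressive methods assume a sparse gradient or Jacobian (Curtis *et al.*, 1974; Griewank and Mitev, 2002; Borkar *et al.*, 2018). Localized policy gradient methods use a known graph (Lin *et al.*, 2021). Perturbation analysis (Ho and Cao, 1991) and the recent methods of Che *et al.* (2024), Wang *et al.* (2024) and Andelfinger and Cai (2026) work inside the model or its code.

We use a different kind of sparsity. To illustrate, suppose that each of $N$ sites repeatedly picks a source $j$ at random and records a success if a fresh uniform variable falls below $a_j(\theta_j)$. The mean of every output depends on every parameter. Along a sample path, however, each output depends at each instant on just one parameter, whose identity is hidden and keeps changing. Give each parameter a binary codeword, and perturb it in the $k$th simulation when the $k$th bit is one. Under common random numbers, the set of simulations in which an output changes then spells out the codeword of the parameter responsible. Identification by bit tests is familiar from group testing (Cormode and Muthukrishnan, 2005). In a network the difficulty is that perturbations persist, travel and collide.

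We show that collisions can be controlled uniformly in the size of the network, and that the resulting method is optimal. Under the assumptions of Section 2, including strong convexity, the minimax run length is of order $N2^{-K}\epsilon^{-3/2}$ as long as $K2^K\le N$. Thus, up to constants, each additional simulation halves it. With $(1+\alpha)\log_2N$ simulations, for any fixed $\alpha>0$, the run length is bounded independently of $N$. The lower bounds allow random numbers to be reused sequentially and adaptively. Their proof adapts the Fisher information bounds for quantized samples of Barnes *et al.* (2020).

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 contains the upper and lower bounds. Section 5 verifies the assumptions for networks, and Section 6 concludes. Two longer proofs are in the Appendix.

## 2. The optimization problem

Consider the hidden Markov model
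$$X(t)=F(X(t-1),\xi(t),\theta),\qquad Y(t)=G(X(t),\theta),\qquad t\ge1, \tag{1}$$
with $X(0)=x_0$, measurable $F$ and $G$, and $\theta\in C=[0,1]^N$, $N\ge2$. The *seeds* $\xi(t)$ are i.i.d. Neither seeds nor states are observed, and the state space is arbitrary. The output $Y(t)\in[0,1]^d$ is a vector of local costs, with total $h(Y)=\sum_iY_i$. Write $Y^\theta(t)$ for the output at a fixed $\theta$, the same seeds being used for all $\theta$. The goal is to minimize
$$J(\theta)=\lim_{T\to\infty}\frac1T\sum_{t=1}^TE\,h(Y^\theta(t)).$$
Let $J^*=\min_CJ$. Since the total cost of a network grows with its size, we measure error per parameter. Norms are Euclidean, and $e_j$ is the $j$th unit vector.

A *$(j,l)$-square of side $\delta$* is a set $\{\theta,\theta+\delta e_j,\theta+\delta e_l,\theta+\delta e_j+\delta e_l\}\subset C$ with $j\ne l$. A function on it *depends on $j$* if its values differ at the ends of at least one edge parallel to $e_j$, and likewise for $l$.

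**Assumptions**

- **(A1)** $J$ exists and has an $L$-Lipschitz gradient.
- **(A1′)** In addition, $J$ is strongly convex with modulus $\kappa>0$.
- **(A2)** There are $H_{jl}\ge0$, with $\sum_{l\ne j}H_{jl}\le H$ for all $j$, such that for every $t$ and every $(j,l)$-square of side $\delta$,
$$E\,\#\{i:\ \theta\mapsto Y_i^\theta(t)\text{ depends on both }j\text{ and }l\text{ on the square}\}\le H_{jl}\delta^2 .$$
- **(A3)** Whenever $\theta$ and $\theta'=\theta+\delta e_j$ lie in $C$, with $\delta>0$, and $T\ge1$,
$$E\Big|\frac1T\sum_{t=1}^T\big(h(Y^{\theta'}(t))-h(Y^\theta(t))\big)-\big(J(\theta')-J(\theta)\big)\Big|\le\sigma\sqrt{\delta/T}.$$

Assumption (A3) is the usual order of accuracy of coupled finite differences for jump processes (cf. Anderson, 2012). Assumption (A2) reflects the fact that a perturbation of size $\delta$ alters events at a rate of order $\delta$, so that two perturbations meet at a rate of order $\delta^2$. Neither assumption involves more than four sample paths.

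We now specify what an algorithm may do. In one *step* it chooses a parameter, a seed index, and either $x_0$ or a previously generated state. The simulator applies (1), stores the new state and reveals the output. All choices may be adaptive and randomized. An algorithm has *work* $W$ if it takes at most $W$ steps. A *$(K,n)$-algorithm* uses only $\xi(1),\dots,\xi(n)$, each at most $K$ times. Running $K$ parallel simulations of length $n$ on common random numbers is a special case.

Fix $L,\kappa,H,\sigma$. An algorithm is *$\epsilon$-optimal* if its final answer $\hat\theta\in C$ satisfies
$$EJ(\hat\theta)-J^*\le\epsilon N$$
for every model obeying all four assumptions. Let $n^*(N,K,\epsilon)$ be the least $n$ for which an $\epsilon$-optimal $(K,n)$-algorithm exists. Let $W^*(N,\epsilon)$ be the least work of an $\epsilon$-optimal algorithm.

## 3. Coded perturbation algorithms

### 3.1. The algorithms

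We call the method Coded Perturbation Stochastic Approximation (CPSA). Let $K\ge2$ and $q=K-1$. The *distance* between two vectors of length $q$ is the number of places in which they differ. Choose an integer $r\ge0$ and a code $\mathcal Z\subset\{0,1\}^q$ with $0\in\mathcal Z$, $|\mathcal Z|\ge2$ and minimum distance at least $4r+1$. Put
$$m=\max\Big\{1,\Big\lfloor\min\Big(\frac{|\mathcal Z|}2,\frac{N(r+1)}q\Big)\Big\rfloor\Big\},\qquad M=\Big\lceil\frac Nm\Big\rceil\le\frac{8N}{|\mathcal Z|}+\frac{4q}{r+1}. \tag{2}$$

Given $\theta\in C$ and $0<\delta\le1/2$, let $s_j=1$ if $\theta_j\le1/2$ and $s_j=-1$ otherwise. For a set $B$ of indices, put $\theta^B=\theta+\delta\sum_{j\in B}s_je_j$, which lies in $C$.

A *sweep* permutes the $N$ indices uniformly at random and cuts them into $M$ consecutive groups of size at most $m$. It then treats each group $A$ as follows.

1. Assign distinct nonzero codewords $z_j\in\mathcal Z$, $j\in A$, uniformly at random. Let $B_k=\{j\in A:z_j(k)=1\}$.
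2. Run $K$ simulations from $x_0$, at $\theta,\theta^{B_1},\dots,\theta^{B_q}$, for $T=\lceil\delta^{-3}\rceil$ steps on fresh common seeds.
3. For each output $i$ and instant $t$, form
$$v_i(t)=\big(Y_i^{\theta^{B_k}}(t)-Y_i^\theta(t)\big)_{k=1}^q.$$
Set $\hat D_{ij}(t)=a$ if $a\ne0$ and $v_i(t)$ is within distance $r$ of $az_j$. If there is no such $a$, set $\hat D_{ij}(t)=0$.
4. For $j\in A$, return
$$\hat g_j=\frac{s_j}{\delta T}\sum_{t=1}^T\sum_{i=1}^d\hat D_{ij}(t).$$

Since $z_j$ has at least $4r+1$ ones, the number $a$ in Step 3 is unique when it exists, and $|a|\le1$.

At iteration $s$, perform five independent sweeps at $\theta(s)$ with perturbation size $\delta_s$. Let $\bar g(s)$ be their coordinatewise median. With $\pi$ the projection onto $C$, set
$$\theta(s+1)=\pi\big(\theta(s)-\bar g(s)/L\big). \tag{3}$$
This iteration has run length $5M\lceil\delta_s^{-3}\rceil$. As in SPSA-1 of Bhatnagar *et al.* (2001), the update instants are deterministic and do not wait for regeneration. We use two codes.

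**CPSA-1.** Take $r=0$ and $\mathcal Z=\{0,1\}^q$. Decoding is a table lookup, and
$$M\le16N2^{-K}+4K. \tag{4}$$

**CPSA-2.** Suppose $K\ge(1+\alpha)\log_2N$ with $\alpha>0$. Choose $\lambda\in(0,1/8)$ such that $(1+\alpha)(1-h_2(4\lambda))\ge1$, where $h_2$ is the binary entropy. Take $r=\lfloor\lambda q\rfloor$. A ball of radius $4r$ contains at most $2^{qh_2(4\lambda)}$ binary words. Greedy selection starting from $0$ (Gilbert, 1952) therefore gives $|\mathcal Z|\ge2^{q/(1+\alpha)}\ge N/2$, so that
$$M\le16+4/\lambda. \tag{5}$$

### 3.2. Comparison of algorithms

Table 1 collects the bounds proved in the next section. The two classical choices of $K$ are both expensive, and the best choice lies between them. The first two rows show that the saving requires both common random numbers and local outputs.

**Table 1.** Worst-case work for $\epsilon$-optimality, under the conditions of Theorem 4.3

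| Algorithm | Work |
|---|---|
| Any algorithm that never reuses a seed | $\Omega(N\epsilon^{-3/2})$ |
| Any algorithm that sees only $h(Y)$ | $\Omega(N/\log N)$ |
| Two parallel simulations on common seeds | $\Omega(N\epsilon^{-3/2})$ |
| $N+1$ parallel simulations on common seeds | $\Omega(N\epsilon^{-3/2})$ |
| CPSA-1 with $K2^K\le N$ | $O(K2^{-K}N\epsilon^{-3/2})$ |
| CPSA-2 with $K=\lceil2\log_2N\rceil$ | $O(\epsilon^{-3/2}\log N)$ |

## 4. Convergence analysis

### 4.1. Convergence analysis of CPSA

Let $D_{ij}(t)=Y_i^{\theta^{\{j\}}}(t)-Y_i^\theta(t)$, on the seeds used for the group containing $j$. This is the difference that a simulation devoted to parameter $j$ would have produced. The first lemma shows that a sweep reconstructs these unperformed simulations with few errors.

**Lemma 4.1.** *Under* (A2), *for all $j$ and $t$,*
$$E\,\#\{i:\hat D_{ij}(t)\ne D_{ij}(t)\}\le2H\delta^2.$$

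*Proof.* Suppress $t$ and condition on the group $A$ containing $j$. Write $y_i(B)=Y_i^{\theta^B}$ and $B_{<u}=\{u'\in B:u'<u\}$.

Let $l\in A$ and $B\subset A\setminus\{l\}$. For each $u\in B$, adding the four subsets of $\{l,u\}$ to $B_{<u}$ gives an $(l,u)$-square. Call $i$ *$(l,B)$-bad* if $y_i$ depends on both coordinates on one of these squares. By (A2), the expected number of such $i$ is at most $\delta^2\sum_{u\in B}H_{lu}$. If $i$ is not $(l,B)$-bad, then
$$y_i(B\cup\{l\})-y_i(B)=D_{il},\qquad\text{and}\qquad y_i(B)=y_i(\emptyset)\ \text{ if }D_{il}\ne0. \tag{6}$$
Indeed, on each successive square the two increments in direction $l$ agree. If they are nonzero, then $y_i$ does not depend on $u$ there.

Put $S=A\setminus\{j\}$, $B_k'=B_k\setminus\{j\}$ and $v_i'=(y_i(B_k')-y_i(\emptyset))_{k=1}^q$. We single out two kinds of output.

- Call $i$ *exceptional* if it is $(j,B'_k)$-bad for more than $r$ values of $k$.
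- Call $i$ *irregular* if, for more than $r$ values of $k$, there is an $l\in S$ such that $i$ is $(l,B_k'\setminus\{l\})$-bad.

The codewords are independent of the seeds. By Markov's inequality, the expected numbers of exceptional and irregular outputs are respectively at most
$$\frac{q\delta^2}{r+1}\sum_{u\in S}H_{ju}\qquad\text{and}\qquad\frac{q\delta^2}{r+1}\sum_{l,u\in S,\ l\ne u}H_{lu}. \tag{7}$$

We claim that if $i$ is not irregular, then $v_i'$ is within distance $r$ of zero or of a nonzero multiple of some $z_l$, $l\in S$. If some $l\in S$ has $D_{il}\ne0$, then (6) shows that $v_i'$ is within distance $r$ of $D_{il}z_l$. Otherwise, take a $k$ for which no $l\in S$ makes $i$ bad, and write $B=B_k'$. Then
$$y_i(B)-y_i(\emptyset)=\sum_{l\in B}\big(y_i(B_{<l}\cup\{l\})-y_i(B_{<l})\big)=\sum_{l\in B}D_{il}=0,$$
because the squares for $(l,B_{<l})$ are among those for $(l,B\setminus\{l\})$. This proves the claim.

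Now suppose that $i$ is not exceptional. If $D_{ij}\ne0$, then (6) puts $v_i$ within distance $r$ of $D_{ij}z_j$, and decoding is correct. If $D_{ij}=0$, then (6) puts $v_i$ within distance $r$ of $v_i'$. An error then requires $v_i'$ to be within distance $2r$ of a nonzero multiple of $z_j$.

Nonzero multiples of distinct codewords are at distance at least $4r+1$. By the claim, such an error is therefore possible only if $i$ is irregular. Moreover, for a given $v_i'$, at most one value of $z_j$ permits it. The seeds and $(z_l)_{l\in S}$ determine both $v_i'$ and irregularity. Given these, $z_j$ is uniform on $|\mathcal Z|-|A|\ge m$ words. Hence the expected number of errors is at most the first quantity in (7) plus $1/m$ times the second.

If $m=1$, then $S$ is empty and both quantities vanish. Otherwise, average over $A$. An index lies in $S$ with probability at most $m/N$, and a pair of distinct indices with probability at most $(m/N)^2$. By (2), the expected number of errors is at most
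$$\frac{q\delta^2}{r+1}\Big(\frac mNH+\frac1m\frac{m^2}{N^2}NH\Big)\le2H\delta^2.\qquad\blacksquare$$

The next step uses the median device of Nemirovsky and Yudin (1983).

**Lemma 4.2.** *Assume* (A1), (A2) *and* (A3), *and let $\beta=L/2+\sigma+4H$. The median $\bar g$ of five independent sweeps satisfies*
$$E\|\bar g-\nabla J(\theta)\|^2\le14\beta^2N\delta^2.$$

*Proof.* In one sweep, replacing $\hat D$ by $D$ changes $\hat g_j$ by at most $4H\delta$ in mean absolute value, by Lemma 4.1. By (A3), the resulting finite difference has mean absolute sampling error at most $\sigma/\sqrt{\delta T}\le\sigma\delta$. Its discretization error is at most $L\delta/2$. Thus $E|\hat g_j-\nabla_jJ(\theta)|\le\beta\delta$.

If the median errs by more than $x$, so do three of the five sweeps. Hence
$$E(\bar g_j-\nabla_jJ(\theta))^2\le\int_0^\infty2x\min\{1,10(\beta\delta/x)^3\}\,dx\le14\beta^2\delta^2.\qquad\blacksquare$$

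Let $\tilde\nabla J(\theta)=L\big(\theta-\pi(\theta-\nabla J(\theta)/L)\big)$. Its zeros are the stationary points of $J$ on $C$.

**Theorem 4.1.** *Assume* (A1), (A2) *and* (A3).

(a) *For every $S\ge1$,*
$$\sum_{s<S}E\|\tilde\nabla J(\theta(s))\|^2\le2L\big(J(\theta(0))-J^*\big)+14\beta^2N\sum_{s<S}\delta_s^2.$$
*If $\sum_s\delta_s^2<\infty$, then $\theta(s)$ converges almost surely to the set of stationary points.*

(b) *Assume also* (A1′), *and take $\delta_s=\frac12(1-\kappa/(2L))^{s/2}$. For $0<\epsilon\le1$, the algorithm is $\epsilon$-optimal after a run length of at most $cM\epsilon^{-3/2}$, where $c$ depends only on $L,\kappa,H,\sigma$.*

*Proof.* We use a standard inexact gradient argument (cf. Schmidt *et al.*, 2011). Write $\theta=\theta(s)$, $\theta^+=\theta(s+1)$ and $\zeta=\bar g(s)-\nabla J(\theta)$. The point $\theta^+$ minimizes the $L$-strongly convex function $y\mapsto\langle\bar g(s),y-\theta\rangle+\frac L2\|y-\theta\|^2$ over $C$. Combine this with (A1) and
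$$\langle\zeta,y-\theta^+\rangle-\tfrac L2\|y-\theta^+\|^2\le\|\zeta\|^2/(2L).$$
The result is that, for all $y\in C$,
$$J(\theta^+)\le J(\theta)+\langle\nabla J(\theta),y-\theta\rangle+\frac L2\|y-\theta\|^2+\frac{\|\zeta\|^2}{2L}. \tag{8}$$

For (a), take $y=\pi(\theta-\nabla J(\theta)/L)$. The two middle terms then sum to at most $-\|\tilde\nabla J(\theta)\|^2/(2L)$. Sum over $s$ and apply Lemma 4.2. If $\sum\delta_s^2<\infty$, then $\tilde\nabla J(\theta(s))\to0$ almost surely. Continuity and compactness give the last claim.

For (b), let $\theta^*$ be the minimizer and $\Delta_s=EJ(\theta(s))-J^*$. Taking $y=\theta^*$ gives $\Delta_1\le cN$. Taking $y=\theta+(\kappa/L)(\theta^*-\theta)$ gives
$$\Delta_{s+1}\le(1-\kappa/L)\Delta_s+7\beta^2N\delta_s^2/L.$$
By induction, $\Delta_s\le cN\delta_s^2$ for $s\ge1$. Stop at the first $s\ge1$ with $c\delta_s^2\le\epsilon$. The run lengths $5M\lceil\delta_s^{-3}\rceil$ grow geometrically, so their sum is $O(M\epsilon^{-3/2})$. ∎

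### 4.2. Optimality

The following theorem is proved in the Appendix.

**Theorem 4.2.** *There are absolute constants $c,\epsilon_0,\sigma_0>0$ with the following property. Let $L\ge3/2$, $\kappa\le1/2$, $H\ge0$, $\sigma\ge\sigma_0$ and $0<\epsilon\le\epsilon_0$, and consider any $\epsilon$-optimal algorithm.*

(a) *If it is a $(K,n)$-algorithm, with $K\ge1$, then $n\ge c(1+N2^{-K})\epsilon^{-3/2}$.*

(b) *If $\epsilon\ge1/N$, its work is at least $c\epsilon^{-3/2}\log N$.*

(c) *If it observes only $h(Y)$, its work is at least $cN/\log N$.*

The case $K=1$ covers algorithms that never reuse a seed. Combining the two theorems gives our main result.

**Theorem 4.3.** *Under the conditions of Theorem 4.2, for all $N,K\ge2$,*
$$c\Big(1+\frac N{2^K}\Big)\epsilon^{-3/2}\le n^*(N,K,\epsilon)\le c'\Big(K+\frac N{2^K}\Big)\epsilon^{-3/2}.$$
*If $K\ge(1+\alpha)\log_2N$ with $\alpha>0$, then $n^*(N,K,\epsilon)\le c'_\alpha\epsilon^{-3/2}$. If $1/N\le\epsilon\le\epsilon_0$, then*
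$$c\,\epsilon^{-3/2}\log N\le W^*(N,\epsilon)\le c'\epsilon^{-3/2}\log N.$$
*Here $c'$ depends only on $L,\kappa,H,\sigma$, and $c'_\alpha$ depends on these and $\alpha$.*

*Proof.* The lower bounds are Theorem 4.2. The upper bounds follow from Theorem 4.1(b), (4) and (5). For $W^*$, use CPSA-2 with $K=\lceil2\log_2N\rceil$. ∎

## 5. Application to networks

A *local-event network* has finitely many sites, each with a finite state set, and finitely many event types $e$. Type $e$ occurs according to a Poisson process of rate $\nu_e$, and each occurrence carries a uniform variable $U$. All of these are independent. Each type has:

- a set of sites $R_e$, and two maps $f_e^0,f_e^1$ that read and alter only those sites;
- a probability $p_e$, which is constant or a $C^2$ function of one parameter $\theta_{j(e)}$.

An occurrence applies $f_e^1$ if $U\le p_e$, and $f_e^0$ otherwise. The seed $\xi(t)$ lists the occurrences in $(t-1,t]$.

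At integer times, each site reports an arbitrary $[0,1]$-valued function of its own state. Each parameter may also contribute one output, a $[0,1]$-valued $C^2$ function of that parameter alone. None of this structure is known to the algorithm.

**Condition (B1).** There is a constant $b\ge1$ that bounds every $|R_e|$, every sum $\sum_{e:i\in R_e}\nu_e$ and every sum $\sum_{e:j(e)=j}\nu_e$. It also bounds the absolute values of the first two derivatives of the $p_e$ and of the parameter costs.

**Condition (B2)** (*Liapunov contraction condition*). Each site $k$ has a metric $\rho_k$ whose nonzero values lie in $[1,b]$. There are $\gamma>0$ and a nonnegative matrix $\Phi$, with $\Phi_{ii}\ge1$ and all row and column sums at most $b$, such that
$$V_i(x,x')=\sum_k\Phi_{ik}\rho_k(x_k,x'_k)\qquad\text{satisfies}\qquad\mathcal L_\theta V_i\le-\gamma V_i$$
for all $i$ and $\theta$. Here $\mathcal L_\theta$ is the generator of two copies driven by the same occurrences and the same $\theta$.

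Condition (B2) concerns only two copies with a common parameter. The next theorem, proved in the Appendix, shows that it also controls the interaction of different perturbations.

**Theorem 5.1.** *A local-event network obeying* (B1) *and* (B2) *satisfies* (A1), (A2) *and* (A3) *from every initial state. The constants $L,H,\sigma$, and a bound on every $|\nabla_jJ|$, depend only on $b$ and $\gamma$.*

Consider now an open network of single-server stations, each holding at most $Q$ customers. A customer who finds a station full is lost. For some $\Lambda\ge1$, external arrivals are Poisson with rates $\lambda_i\le\Lambda$, and services are exponential with rates $\mu_i\in[1/\Lambda,\Lambda]$. Each parameter controls its own rate, through a $C^2$ function with derivatives bounded by $\Lambda$.

The routing matrix $P$ has zero diagonal. We call it *summable* if, for some $a>0$, the matrix
$$R=\sum_{n\ge0}\big((1+2a)P\big)^n$$
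has row and column sums at most $\Lambda$. This holds with size-independent constants whenever the row and column sums of $P$ are bounded by a constant less than one, however dense $P$ is.

Simulate the network with three kinds of event type: an arrival at $i$, a transfer from $i$ to $k$, and a departure from $i$. Their rates are $\Lambda$, $\Lambda P_{ik}$ and $\Lambda(1-\sum_kP_{ik})$. Arrivals are executed with probability $\lambda_i/\Lambda$. The other two are executed with probability $\mu_i/\Lambda$ and have no effect if $i$ is empty.

**Theorem 5.2.** *With summable routing, this network satisfies* (B1) *and* (B2), *with constants depending only on $Q$, $\Lambda$, $a$ and the derivative bounds of any parameter costs.*

*Proof.* The column sums of $P$ are at most $\Lambda$. This gives (B1) and bounds the total arrival rate at any station by $2\Lambda^2$.

Set $\Phi_{ik}=R_{ki}$. Since $R=I+(1+2a)PR$,
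$$\sum_{k'}P_{kk'}\Phi_{ik'}\le\Phi_{ik}/(1+2a). \tag{9}$$
Define
$$\ell_{-1}=\frac{1+a}{1+2a},\qquad\chi_z=\frac a{1+2a}(4\Lambda^3)^{-z},\qquad\ell_z=\ell_{z-1}+\chi_z\quad(z\ge0).$$
Then $1\le\ell_z\le1+a$ for $z\ge0$. Let $\rho_k$ be the path metric on $\{0,\dots,Q\}$ in which the edge from $z$ to $z+1$ has length $\ell_z$.

We use path coupling (Bubley and Dyer, 1997). Any two states are joined by single-customer changes along which $V_i$ is additive. By the triangle inequality, it suffices to treat the case where $x'$ has one more customer than $x$, at some station $k$. If $x_k=z$, then $V_i=\Phi_{ik}\ell_z$.

An arrival at $k$ raises $z$ by one or removes the discrepancy. A service at $k$ lowers $z$ by one if $z\ge1$. If $z=0$, it moves or removes the extra customer, and by (9) the mean new value of $V_i$ is at most $\Phi_{ik}\ell_{-1}$. No other event changes $V_i$. Therefore
$$\mathcal L_\theta V_i\le\Phi_{ik}\Big(2\Lambda^2\chi_{z+1}-\frac{\chi_z}\Lambda\Big)=-\frac{\Phi_{ik}\chi_z}{2\Lambda}\le-\frac{\chi_{Q-1}}{2\Lambda(1+a)}V_i.\qquad\blacksquare$$

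No light traffic or product form assumption was used. For all networks covered by Theorem 5.1, CPSA-2 with $K=\lceil2\log_2N\rceil$ therefore has the following guarantees.

- If $J$ is strongly convex uniformly in $N$, it reaches expected excess cost $\epsilon N$ with work $O(\epsilon^{-3/2}\log N)$. Since the Hessian of the network cost is uniformly bounded, this case includes quadratic parameter costs of sufficiently large fixed relative weight.
- Without convexity, take $\delta_s=\sqrt\epsilon\le1/2$ and $S=\lceil1/\epsilon\rceil$ in Theorem 4.1(a). Since $J(\theta(0))-J^*=O(N)$, a uniformly chosen iterate has $E\|\tilde\nabla J\|^2=O(\epsilon N)$. The work is $O(\epsilon^{-5/2}\log N)$.

## 6. Conclusions

For the models of Section 2, parallel simulations on common random numbers are worth exponentially more together than separately, because their pattern of agreement identifies the cause of each change. For $1/N\le\epsilon\le\epsilon_0$, a logarithmic number of simulations minimizes the total work up to a constant factor.

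The bounds on $n^*$ leave a gap of at most order $K$ when $K$ is close to $\log_2N$. Assumption (A2) is a property of the simulator and not only of the simulated law. It typically fails when several parameters enter the same probability, as in the two-node example of Bhatnagar *et al.* (2001), or when several parameters move an output continuously. We have verified the assumptions only for finite local state spaces, and infinite buffers remain open. We have not studied the constants numerically.

## Appendix

### Proof of Theorem 4.2

*Step 1: the models.* Fix $\psi\in C^2(\mathbb R)$ supported in $[-1,1]$, with $|\psi'|,|\psi''|\le1/2$ and $\psi'(0)>0$. Define $\eta>0$ by $\eta^2\psi'(0)^2=192\epsilon$, and choose $\epsilon_0$ so that $\eta\le1/2$. Note that $\eta\ge\sqrt\epsilon$. For $\omega\in[-1,1]^N$, let
$$a_j(u)=\frac{u+u^2}2+\omega_j\eta^2\psi\Big(\frac{u-1/2}\eta\Big),\qquad0\le u\le1.$$
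This is a distribution function, with $a_j'\in[1/4,7/4]$ and $a_j''\in[1/2,3/2]$.

Take $N$ binary sites, initially zero, each receiving events at rate one. An event picks $j$ uniformly and sets its site to $I\{U\le a_j(\theta_j)\}$. The outputs are the site values and the numbers $1-\theta_j$. Thus
$$J(\theta)=\sum_jJ_j(\theta_j),\qquad J_j(u)=a_j(u)+1-u.$$

Assumptions (A1) and (A1′) hold with $L=3/2$ and $\kappa=1/2$. Given the seeds, each output depends on at most one parameter, so (A2) holds with $H=0$. The model is a local-event network with $b=2$, $\gamma=1$, discrete metrics and $\Phi$ the identity. Theorem 5.1 therefore gives (A3) with an absolute constant $\sigma_0$.

Say that coordinate $j$ is a *mistake* if either $\omega_j\ge1/2$ and $\hat\theta_j\ge1/2$, or $\omega_j\le-1/2$ and $\hat\theta_j<1/2$. Since $J_j'(1/2)=\omega_j\eta\psi'(0)$, a mistake implies
$$J_j(\hat\theta_j)\ge J_j(1/2)\ge\min J_j+J_j'(1/2)^2/3\ge\min J_j+16\epsilon.$$
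An $\epsilon$-optimal algorithm therefore makes at most $N/16$ mistakes on average, for every $\omega$.

*Step 2: proof of* (c). Draw $\omega$ uniformly from $\{-1,1\}^N$. With probability at least $3/4$ there are at most $N/4$ mistakes. Each step reveals, apart from a known term, an integer between $0$ and $N$. For fixed internal randomization there are thus at most $(N+1)^W$ possible answers. By Hoeffding's inequality, each answer makes at most $N/4$ mistakes for at most a fraction $e^{-N/8}$ of the $\omega$. Hence
$$(N+1)^We^{-N/8}\ge3/4.$$
Also $W\ge1$, since without data the mean number of mistakes is $N/2$. This proves (c).

*Step 3: the information required.* Relabel seeds in order of first use, so that an algorithm of work $W$ uses only the first $W$ seeds. Let $n$ be the number of available seeds, and let $e$ range over the events in them. Their expected number is $nN$.

Give each event the *mark* $(j,S)$, where $S=a_j^{-1}(U)$. Marks are independent, with density $a_j'(u)/N$. Let $\mathcal I=[1/2-\eta,1/2+\eta]$, so that $P(S\in\mathcal I)=2\eta$. The score $\phi_e\in\mathbb R^N$ of a mark with respect to $\omega$ has mean zero. Its only possibly nonzero coordinate is the $j$th, which equals $\eta\psi'((S-1/2)/\eta)/a_j'(S)$. Hence
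$$\|\phi_e\|^2\le4\eta^2I\{S\in\mathcal I\}. \tag{10}$$

Let the *transcript* $\mathcal T$ contain the internal randomization and the times and sites of all events. For each step, let it also contain the bits $I\{S\le\theta_j\}$ of all events in the seed used. The transcript determines everything the algorithm sees. Put
$$\bar\phi_e=E[\phi_e\mid\mathcal T],\qquad\mathcal F_j(\omega)=E\Big(\sum_e\bar\phi_{e,j}\Big)^2.$$
For $A_j=\{\hat\theta_j\ge1/2\}$, the likelihood ratio formula and the Cauchy–Schwarz inequality give
$$\Big|\frac{\partial}{\partial\omega_j}P_\omega(A_j)\Big|=\Big|E\Big[I_{A_j}\sum_e\bar\phi_{e,j}\Big]\Big|\le\sqrt{\mathcal F_j(\omega)}.$$
Differentiation is justified because the scores are bounded and the number of events is Poisson.

Now draw $\omega$ uniformly from $[-1,1]^N$, and pair $\omega_j=u$ with $\omega_j=-u$ for $u\in[1/2,1]$. The last bound shows that coordinate $j$ is a mistake with probability at least $\frac14(1-2E\sqrt{\mathcal F_j})$. If $\sum_j\mathcal F_j\le N/16$ held for all $\omega$, there would be at least $N/8$ mistakes on average. So for some $\omega$,
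$$\sum_j\mathcal F_j(\omega)>N/16. \tag{11}$$

*Step 4: the information available.* Condition on the internal randomization and on the event times and sites. A configuration of marks produces a given transcript exactly when each mark is consistent with its own recorded bits. The set of such configurations is a product $\prod_e\Xi_e$. Thus the marks are conditionally independent given $\mathcal T$, and $\bar\phi_e$ is the mean of the score over $\Xi_e$. For $e\ne e'$ it follows that $E\langle\bar\phi_e,\bar\phi_{e'}\rangle=E\langle\phi_e,\phi_{e'}\rangle=0$. Removing the conditioning,
$$\sum_j\mathcal F_j=E\sum_e\|\bar\phi_e\|^2. \tag{12}$$

For a set $\Xi$ of marks, let $\ell_j\le2\eta$ be the length of $\{u\in\mathcal I:(j,u)\in\Xi\}$. Then $|E[\phi_{e,j};\Xi]|\le\eta\ell_j/(2N)$ and $P(\Xi)\ge\sum_j\ell_j/(4N)$. Consequently
$$\|E[\phi_e;\Xi]\|^2/P(\Xi)\le2\eta^3/N. \tag{13}$$

Condition as before, and also on all marks except that of $e$. The transcript is now determined by the string of bits that $e$ returns. The length $K_e$ of this string is the number of times its seed is used. The possible strings are prefix-free, so at most $2^k$ of them have length at most $k$. The set of marks producing a given string is the corresponding $\Xi_e$. By (13), under this conditioning,
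$$E\big[\|\bar\phi_e\|^2;K_e\le k\big]\le2^{k+1}\eta^3/N. \tag{14}$$

For a $(K,n)$-algorithm, (10), (12) and (14) give
$$\sum_j\mathcal F_j\le8n\eta^3\min(2^K,N).$$
Together with (11), this proves (a).

For (b), take $n=W$ and $k=\frac12\log_2N$. At most $W/k$ seeds are used more than $k$ times. Let $M_t$ be the number of events in seed $t$ with $S\in\mathcal I$. It is Poisson with mean $\lambda=2\eta N$, and
$$M_t\le2\lambda+(M_t-\lambda)^2/(4\lambda).$$
So the expected sum of $M_t$ over seeds used more than $k$ times is at most $2\lambda W/k+W/4$.

Apply Jensen's inequality and (10) to events in those seeds, noting that $K_e$ is determined by $\mathcal T$. Apply (14) to all other events. This gives
$$\sum_j\mathcal F_j\le W\Big(2\eta^3\sqrt N+\frac{16\eta^3N}k+\eta^2\Big)\le\frac{19W\eta^3N}k,$$
because $\eta\ge N^{-1/2}$ and $k\le\sqrt N$. Now (11) proves (b). ∎

### Proof of Theorem 5.1

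Throughout, $c$ denotes constants depending only on $b$ and $\gamma$. The parameter costs do not affect (A2) or (A3), and add at most $b$ to the derivative bounds. We omit them and regard $h$ as a function of the state.

*Step 1: two paths.* The function $V=\sum_iV_i$ is a metric, lying between the number of differing sites and $b^2$ times that number. In particular $|h(x)-h(x')|\le V(x,x')$. By (B2), two copies with the same parameter satisfy $EV(t)\le e^{-\gamma t}V(0)$. Hence there is a unique stationary law $\varpi_\theta$, and $J(\theta)=\varpi_\theta(h)$.

Now let the second copy use $\theta+\delta e_j$. Call an occurrence *sensitive* if the two parameter vectors select different maps. This requires $j(e)=j$ and has probability at most $b\delta$. The drift of $V_i$ is therefore at most
$$-\gamma V_i+\delta w_{ij},\qquad w_{ij}=b^2\sum_{e:j(e)=j}\nu_e\sum_{k\in R_e}\Phi_{ik}. \tag{15}$$
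The row and column sums of $(w_{ij})$ are at most $c$. Thus $EV\le c\delta$, both in stationarity and from a common initial state. In particular,
$$|J(\theta+\delta e_j)-J(\theta)|\le c\delta. \tag{16}$$
Jumps of $V$ are bounded by $c$ and occur at rate at most $c(V+\delta)$. So the drift of $V^2$ is at most $-2\gamma V^2+c(V+\delta)$. From a common initial state, this gives
$$EV(t)^2\le c\delta. \tag{17}$$

*Step 2: four paths.* Fix $l\ne j$ and $\delta'\ge0$, and drive four copies by the same occurrences.

- $X^0$ and $X^1$ start at $x$ and use $\theta$ and $\theta+\delta e_j$.
- $X^2$ and $X^3$ start at $x'$ and use $\theta+\delta'e_l$ and $\theta+\delta e_j+\delta'e_l$.

Call site $i$ *mixed* unless $(X_i^0,X_i^2)=(X_i^1,X_i^3)$ or $(X_i^0,X_i^1)=(X_i^2,X_i^3)$. We show that
$$E\,\#\{\text{mixed sites at time }t\}\le H_{jl}\delta\delta'+c\,\delta\,te^{-\gamma t}I\{x\ne x'\}, \tag{18}$$
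where $H_{jl}$ does not depend on $\theta$ and $\sum_lH_{jl}\le c$.

We construct auxiliary processes $Z^1$ and $Z^2$, started at $x$ and $x'$. Let $\mathcal D^a=\{i:Z_i^a\ne X_i^0\}$ for $a=1,2$. An occurrence $(e,U)$ *involves* $a$ if $R_e$ meets $\mathcal D^a$, or if the parameters of $X^a$ and $X^0$ select different maps. It is a *collision* if it involves both 1 and 2. The rules are as follows.

- At a non-collision, each $Z^a$ is updated with the parameter of $X^a$.
- At a collision, $X^0$ is updated as usual, and both $Z^a$ are reset to $X^0$ on $R_e$.
- An independent copy of the occurrence stream supplies *phantom* occurrences. A phantom that would be a collision resets both $Z^a$ to $X^0$ on $R_e$. Phantoms have no other effect.

The sets $\mathcal D^1$ and $\mathcal D^2$ remain disjoint. Let $Z^3$ equal $Z^1$ on $\mathcal D^1$ and $Z^2$ elsewhere. If an occurrence does not involve 2, then $Z^3=Z^1$ on $R_e$ before and after it, and the parameters of $X^3$ and $X^1$ select the same map. The symmetric statement holds if it does not involve 1. So, except at collisions, $Z^3$ is updated with the parameter of $X^3$. By disjointness, a site at which $X^a=Z^a$ for $a=1,2,3$ is not mixed.

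Put $u_i=V_i(X^0,Z^1)$ and $v_k=V_k(X^0,Z^2)$, and let $\mathcal A$ be the joint generator. We claim that
$$\mathcal Au_i\le-\gamma u_i+\delta w_{ij},\qquad\mathcal Av_k\le-\gamma v_k+\delta'w_{kl},$$
$$\mathcal A(u_iv_k)\le v_k(-\gamma u_i+\delta w_{ij})+u_i(-\gamma v_k+\delta'w_{kl}). \tag{19}$$

Fix $(e,U)$, drop the subscripts, and let $\Delta u,\Delta v$ be the increments that would occur without resetting. At a non-collision one of them is zero, so $uv$ changes by $u\Delta v+v\Delta u$.

At a collision, let $u^\circ\le u$ and $v^\circ\le v$ be the contributions of the sites in $R_e$. Then $\Delta u\ge-u^\circ$ and $\Delta v\ge-v^\circ$. The real and phantom occurrences have the same rate. Together they contribute $-2u^\circ\le\Delta u$ to the drift of $u$, and similarly for $v$. To the drift of $uv$ they contribute
$$2(-uv^\circ-vu^\circ+u^\circ v^\circ)\le-uv^\circ-vu^\circ\le u\Delta v+v\Delta u.$$
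This cancellation of the cross term is the purpose of the phantoms. Integrating over $(e,U)$ and using (15) proves (19).

Since $u_i(0)=0$ and $v_k(0)\le b^2I\{x\ne x'\}$, Gronwall's inequality gives
$$Eu_i\le u_i^*,\qquad Ev_k\le v_k^*(t),\qquad E[u_iv_k]\le u_i^*v_k^*(t),$$
where
$$u_i^*=\delta w_{ij}/\gamma,\qquad v_k^*(t)=\delta'w_{kl}/\gamma+b^2e^{-\gamma t}I\{x\ne x'\}.$$

If $i\in\mathcal D^1$ then $u_i\ge1$, and if $k\in\mathcal D^2$ then $v_k\ge1$. No occurrence is sensitive to both parameters. Define
$$m_{ej}=bI\{j(e)=j\}+\sum_{i\in R_e}w_{ij}/\gamma.$$
The expected rate of real and phantom collisions at time $t$ is then at most
$$\tau(t)=2\delta\sum_e\nu_em_{ej}\big(\delta'm_{el}+b^3e^{-\gamma t}I\{x\ne x'\}\big).$$
By (B1) and the bounds on $(w_{ij})$, we have $\sum_lm_{el}\le c$ and $\sum_e\nu_em_{ej}\le c$.

For $a=1,2,3$, the processes $X^a$ and $Z^a$ start together and follow the same dynamics except at collisions. Each collision affects at most $b$ sites. So (B2) yields
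$$EV(X^a(t),Z^a(t))\le c\int_0^te^{-\gamma(t-s)}\tau(s)\,ds.$$
This proves (18), with $H_{jl}=c\sum_e\nu_em_{ej}m_{el}$. Taking $x=x'$ and $\delta'=\delta$ gives (A2).

*Step 3: proof of* (A3). Let $P_t$ and $P_t'$ be the semigroups at $\theta$ and $\theta'=\theta+\delta e_j$. Put $k_t=P_t'h-P_th$ and $\Delta=J(\theta')-J(\theta)$. Only mixed sites contribute to $h(X^3)-h(X^2)-h(X^1)+h(X^0)$. So (18), with $\delta'=0$, gives
$$|k_t(x)-k_t(x')|\le c\,\delta\,te^{-\gamma t}.$$
By Step 1,
$$|\varpi_\theta(k_t)-\Delta|=|(\varpi_\theta-\varpi_{\theta'})(P_t'h)|\le c\delta e^{-\gamma t}.$$
Hence $|k_t(x)-\Delta|\le c\delta(1+t)e^{-\gamma t}$ for every $x$.

Let $\zeta_s=h(X^1(s))-h(X^0(s))-\Delta$ and $V(s)=V(X^0(s),X^1(s))$. Given the history up to time $s$, the conditional mean of $\zeta_{s+t}$ is
$$P_t'h(X^1(s))-P_t'h(X^0(s))+k_t(X^0(s))-\Delta.$$
Its absolute value is at most $c(V(s)+\delta)(1+t)e^{-\gamma t}$. Also $|\zeta_s|\le V(s)+c\delta$. By (17),
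$$|E\zeta_s\zeta_{s+t}|\le c\delta(1+t)e^{-\gamma t}.$$
Therefore $E(\sum_{s=1}^T\zeta_s)^2\le c\delta T$, which gives (A3).

*Step 4: proof of* (A1). Write $J=\Psi(p)$, where $p=(p_e)$. The stationary law is the unique solution of a linear system with coefficients affine in $p$. So $\Psi$ is smooth near every $p$ at which the contraction holds, and $J$ is $C^2$. Inequality (16) bounds $|\nabla_jJ|$. Letting $t\to\infty$ and then $\delta\to0$ in (A2) gives
$$|\partial_j\partial_lJ|\le2H_{jl},\qquad j\ne l. \tag{20}$$
On the diagonal,
$$\partial_j^2J=\sum_e\partial_e\Psi\,p_e''+\sum_{e,e'}\partial_e\partial_{e'}\Psi\,p_e'p_{e'}', \tag{21}$$
where the sums run over the types that use $\theta_j$.

For the first sum, let $g=\int_0^\infty(P_th-J)\,dt$. This function solves the Poisson equation and satisfies $|g(x)-g(x')|\le V(x,x')/\gamma$. Differentiating the stationarity equation gives
$$\partial_e\Psi=\nu_e\,\varpi_\theta(g\circ f_e^1-g\circ f_e^0).$$
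Thus $|\partial_e\Psi|\le c\nu_e$, and the first sum is bounded by $c$.

For the second sum, split each type that uses $\theta_j$ into two types of half the rate. Let these use separate parameters $u$ and $v$. The coupled generator of the new network is the average of the old ones at $\theta_j=u$ and $\theta_j=v$. So the new network satisfies (B1) and (B2). Its cost is $\Psi$ evaluated at the probabilities $(p_e(u)+p_e(v))/2$. At $u=v=\theta_j$, its mixed derivative in $u$ and $v$ is one quarter of the second sum in (21). Applying (20) to the new network bounds that sum by $c$.

The Hessian of $J$ is therefore symmetric with absolute row sums at most $c$. Its operator norm is at most $c$, which proves (A1). ∎
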